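\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\all}{\circledast}
\newcommand{\some}{\circledcirc}
\newcommand{\Sn}{\boldsymbol{S}_n}
\newcommand{\Sw}{\boldsymbol{S}_w}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\hX}{\hat X}

\title{Intuitionistic PUC-Logic with Growing and with Fixed Neighbourhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We interpret the sentences of PUC-Logic in Kripke models where both the facts about the worlds and the systems of neighbourhoods may grow. For these models we give a cut-free calculus that is sound, strongly complete and decidable, also under total reflexivity, weak centering or centering. If the systems of neighbourhoods are kept fixed while the facts grow, we show that validity and satisfiability become undecidable, and that under Lewis' limit assumption validity is not recursively enumerable. Finally, we recover Lewis' classical logic by a negative translation, without additional rules.
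\end{abstract}

\section*{Introduction}

A speaker may be unable to judge a counterfactual today and able to judge it later. Consider this exchange:
\begin{itemize}
\item[--] (Marta) If the river had flooded, would the bridge have held?
\item[--] (Rui) I cannot tell yet.
\end{itemize}
A week later Rui says that it would. He may have learned something about the floods he had in mind, or he may have learned of floods he had not considered. We study a logic in which both can happen, and then ask what changes if only the first can.

PUC-Logic \cite{PUC} divides the truth conditions of Lewis \cite{Lewis} into four quantifiers, written as labels. The labels $\all$ and $\some$ mean ``in every'' and ``in some neighbourhood of this world''. The labels $\ast$ and $\bullet$ mean ``at every'' and ``at some world of this neighbourhood''. We work with its sentences, that is, its formulas without variables:
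\begin{align*}
\Sn:\quad &\alpha ::= p\mid\top\mid\bot\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\alpha\to\alpha\mid\varphi^{\all}\mid\varphi^{\some},\\
\Sw:\quad &\varphi ::= \top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\alpha^{\ast}\mid\alpha^{\bullet}.
\end{align*}
Members of $\Sn$ are evaluated at worlds and members of $\Sw$ at neighbourhoods. Letters $A,B$ range over both, and $\neg A$ is $A\to\bot$. The \emph{depth} of a sentence is its maximal nesting of labels. A member of $\Sn$ is \emph{flat} if its depth is at most $2$.

Fernandes, Haeusler and Pereira \cite{iPUC} introduced an intuitionistic version, iPUC. They state that it is sound, complete and normalizing, with a PSPACE-complete satisfiability problem. Their models carry an accessibility preorder on worlds, along which atoms persist and the system of neighbourhoods must stay the same. The labels $\ast$ and $\bullet$ are evaluated at the members of a neighbourhood, whichever accessible world has been reached. By induction, the truth of a member of $\Sw$ does not depend on the reference world, so
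\[
\varphi^{\all}\vee\neg(\varphi^{\all})\qquad\text{and}\qquad\varphi^{\some}\vee\neg(\varphi^{\some})
\]
hold in all those models. Hence they cannot represent Rui's first answer, and no calculus sound for the intuitionistic reading of the labels is complete for them. (The completeness proof in \cite{iPUC} takes $\Gamma\cup\{\neg\alpha\}$ to be consistent whenever $\Gamma\nvdash\alpha$, which is a classical step.) We rely on no theorem of \cite{PUC,iPUC}.

We let knowledge grow at all worlds, and find that the requirement of fixed neighbourhoods separates decidability from undecidability.
\begin{itemize}
\item[--] Without the requirement, we obtain soundness, strong completeness, normal derivations and decidability for all sentences (Theorems \ref{sound}--\ref{dec}). We call this logic gPUC.
\item[--] With the requirement, validity is undecidable already for flat sentences, and satisfiability is undecidable for sentences of depth $4$. If the limit assumption is added, no effective calculus is sound and complete (Theorems \ref{undec} and \ref{sat}).
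\end{itemize}
Our decision procedure comes with no complexity bound. In particular, we do not claim that gPUC is in PSPACE.

Intuitionistic conditional logics with a primitive conditional were studied by Weiss \cite{Weiss}, by Ciardelli and Liu \cite{CL}, who include a counterpart of Lewis' VC, by Olkhovikov \cite{Olk}, and by Dalmonte and Girlando \cite{DG}. Their languages do not quantify over neighbourhoods. In PUC-Logic, implications can be nested at one neighbourhood, following it through successive states of knowledge, and our undecidability proof depends on this.

Our semantics follows the first-order reading of modalities of Simpson \cite{Simpson}, and our calculus adds an order to nested sequents like those of \cite{Str}. Finite bases of provable nested sequents were used by Piazza \cite{Piazza} to decide IK4. The contrast between constant and growing domains has a classical model in the work of Gabelaia, Kurucz, Wolter and Zakharyaschev \cite{GKWZ05,GKWZ06}. Their theorems do not apply directly. Our sentences are persistent and have no operator that moves from one neighbourhood to another, and our orders of knowledge may have infinite ascending chains.

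\begin{definition}
A \emph{model} has a non-empty preordered set of \emph{stages}. For each stage $t$ it has a non-empty set $W_t$ of worlds, a set $\mathcal V_t(p)\subseteq W_t$ for each atom $p$, a set $\$_t(x)$ of \emph{neighbourhoods} for each $x\in W_t$, and a non-empty \emph{extent} $N_t\subseteq W_t$ for each $N\in\$_t(x)$. All these sets increase with $t$. Write $N\sqsubseteq_t M$ if $N_s\subseteq M_s$ for all $s\ge t$. We require that any two members of $\$_t(x)$ be comparable under $\sqsubseteq_t$.
\end{definition}

\begin{definition}
\emph{Satisfaction} has the usual clauses for $\top,\bot,\wedge,\vee$. For $a$ a world or a neighbourhood:
\begin{center}
\begin{tabular}{lcl}
$t,x\Vdash p$ & iff & $x\in\mathcal V_t(p)$;\\
$t,a\Vdash A\to B$ & iff & for all $s\ge t$, if $s,a\Vdash A$ then $s,a\Vdash B$;\\
$t,x\Vdash\varphi^{\all}$ & iff & $s,N\Vdash\varphi$ for all $s\ge t$ and $N\in\$_s(x)$;\\
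$t,x\Vdash\varphi^{\some}$ & iff & $t,N\Vdash\varphi$ for some $N\in\$_t(x)$;\\
$t,N\Vdash\alpha^{\ast}$ & iff & $s,y\Vdash\alpha$ for all $s\ge t$ and $y\in N_s$;\\
$t,N\Vdash\alpha^{\bullet}$ & iff & $t,y\Vdash\alpha$ for some $y\in N_t$.
\end{tabular}
\end{center}
\end{definition}

Satisfaction persists to later stages. If $N\sqsubseteq_t M$, then from $t$ on every $\alpha^\bullet$ passes \emph{outward}, from $N$ to $M$, and every $\alpha^\ast$ passes \emph{inward}, from $M$ to $N$.

\begin{definition}
Every model is a $\mathbf V$-model. A model is a $\mathbf{VT}$-, $\mathbf{VW}$- or $\mathbf{VC}$-model if, for all $t$ and $x\in W_t$, it satisfies the corresponding condition:
\begin{itemize}
\item[(T)] total reflexivity: $x\in N_t$ for some $N\in\$_t(x)$;
\item[(W)] weak centering: $\$_t(x)\neq\emptyset$, and $x\in N_t$ for all $N\in\$_t(x)$;
\item[(C)] centering: some $N\in\$_t(x)$ has $N_s=\{x\}$ for all $s\ge t$.
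\end{itemize}
A model is \emph{fixed} if $\$_s(x)=\$_t(x)$ whenever $s\ge t$ and $x\in W_t$. It is \emph{rigid} if only $\mathcal V_t$ depends on $t$. It is \emph{well-founded} if no $\$_t(x)$ contains an infinite sequence that strictly descends under $\sqsubseteq_t$.
\end{definition}

Extents are non-empty and nested, so (C) implies (W). For rigid models, well-foundedness is Lewis' limit assumption for arbitrary sets of worlds.

\section{gPUC Soundness and Completeness}

Throughout this section $\LL$ is one of $\mathbf V,\mathbf{VT},\mathbf{VW},\mathbf{VC}$, and all models are $\LL$-models. For $\Gamma\cup\{\alpha\}\subseteq\Sn$, we write $\Gamma\models\alpha$ if $t,x\Vdash\alpha$ whenever $t,x$ satisfies all of $\Gamma$.

A hypothesis of PUC-Logic is located by a stack of variables. We collect these stacks in a tree and record the order of the neighbourhoods.

\begin{definition}
A \emph{context} $G$ is a finite rooted tree. Nodes at even distance from the root are \emph{world nodes} and carry finite subsets of $\Sn$. The others are \emph{neighbourhood nodes} and carry finite subsets of $\Sw$. We write $a:A\in G$ if $a$ carries $A$. The children of each world node are linearly ordered by $<$.

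If $\LL\ne\mathbf V$, each world node has one distinguished child, its \emph{base}. If $\LL=\mathbf{VC}$, the base is the first child and is a leaf. Every neighbourhood node other than a base has a child.

We write $y\eps N$ in the following cases:
\begin{itemize}
\item[--] $y$ is a child of $N$ or of an earlier sibling of $N$;
\item[--] $y$ is the parent of $N$, and $\LL$ is $\mathbf{VW}$ or $\mathbf{VC}$;
\item[--] $y$ is the parent of $N$, $\LL=\mathbf{VT}$, and the base of $y$ is $\le N$.
\end{itemize}
A \emph{sequent} $G\Rightarrow a:A$ is a context with a \emph{goal}: one of its nodes and a sentence of the proper sort.
\end{definition}

The context $G+a:A$ adds $A$ to the node $a$. There are two ways to add nodes. In both, the new nodes carry nothing, and a new world node comes with a base if $\LL\neq\mathbf V$.
\begin{itemize}
\item[--] $G[x,\pi]$ adds a child $N$ of $x$ in the gap $\pi$, together with a child of $N$. A world node with $k$ children has $k+1$ gaps, but for $\mathbf{VC}$ we exclude the gap before the base.
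\item[--] $G[N]$ adds a child $y$ of $N$. As an exception, if $\LL=\mathbf{VC}$ and $N$ is a base, then $G[N]=G$ and $y$ denotes the parent of $N$.
\end{itemize}

The \emph{axioms} of gPUC are the sequents whose goal sentence is $\top$, whose goal is an atom carried by the goal node, or whose context carries $\bot$ somewhere. Figure \ref{rules} lists the other rules. The eliminations are general eliminations whose major premiss is an assumption, so derivations are normal in the sense of von Plato \cite{vP}. We write $\Gamma\vdash\alpha$ if $G\Rightarrow x:\alpha$ is derivable, where $G$ consists of a root $x$ carrying a finite subset of $\Gamma$, with its base if $\LL\ne\mathbf V$.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
 & Premisses of the introduction & Premisses of the elimination\\ \hline
$a:A\wedge B$ & $G\Rightarrow a:A$ and $G\Rightarrow a:B$ & $G+a:A+a:B\Rightarrow g$\\
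$a:A_1\vee A_2$ & $G\Rightarrow a:A_i$, for one $i$ & $G+a:A_i\Rightarrow g$, for both $i$\\
$a:A\to B$ & $G+a:A\Rightarrow a:B$ & $G\Rightarrow a:A$ and $G+a:B\Rightarrow g$\\
$x:\varphi^{\all}$ & $G[x,\pi]\Rightarrow N:\varphi$, for all $\pi$ & $G+N:\varphi\Rightarrow g$, for one child $N$ of $x$\\
$x:\varphi^{\some}$ & $G\Rightarrow N:\varphi$, for one child $N$ of $x$ & $G[x,\pi]+N:\varphi\Rightarrow g$, for all $\pi$\\
$N:\alpha^{\ast}$ & $G[N]\Rightarrow y:\alpha$ & $G+y:\alpha\Rightarrow g$, for one $y\eps N$\\
$N:\alpha^{\bullet}$ & $G\Rightarrow y:\alpha$, for one $y\eps N$ & $G[N]+y:\alpha\Rightarrow g$\\ \hline
\end{tabular}
\caption{The rules of gPUC. An introduction concludes the sequent with context $G$ and with the first column as goal. An elimination requires the first column to be in $G$ and concludes $G\Rightarrow g$.}
\label{rules}
\end{figure}

\begin{definition}
An \emph{interpretation} of $G$ at a stage $t$ is a map $f$ from nodes to worlds of $W_t$ and their neighbourhoods, such that:
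\begin{itemize}
\item[--] children of a world node $x$ go into $\$_t(fx)$, and $N<M$ implies $fN\sqsubseteq_t fM$;
\item[--] children of a neighbourhood node $N$ go into $(fN)_t$;
\item[--] the image of the base of $x$ has $fx$ in its extent, and for $\mathbf{VC}$ has extent $\{fx\}$ from $t$ on;
\item[--] $t,fa\Vdash A$ whenever $a:A\in G$.
\end{itemize}
The sequent $G\Rightarrow a:A$ is \emph{valid} if $t,fa\Vdash A$ for every such $t$ and $f$ in every model.
\end{definition}

\begin{lemma}\label{pres}
The axioms are valid and the rules preserve validity.
\end{lemma}

\begin{proof}
An interpretation $f$ at $t$ is also one at every later stage, and $y\eps N$ implies $fy\in(fN)_t$. This settles the axioms and the rules that add no node.

Any $z\in(fN)_t$ extends $f$ to $G[N]$ with $fy=z$. Indeed, the condition defining $\LL$ supplies an image for the new base, and in the exceptional case $z$ is already the image of the parent of $N$.

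Any $M\in\$_t(fx)$ extends $f$ to some $G[x,\pi]$ with $fN=M$. Take the gap after the last child whose image is $\sqsubseteq_t M$, or the first gap if there is none. The order is preserved because $\sqsubseteq_t$ is a total preorder. For $\mathbf{VC}$ the gap comes after the base, by (W). The child of $N$ is sent to any member of $M_t$.

For the eliminations of $\some$ and $\bullet$, apply these extensions to a witness at $t$. For the introductions of $\all$ and $\ast$, apply them to an arbitrary neighbourhood or world at an arbitrary later stage.
\end{proof}

\begin{theorem}[Soundness]\label{sound}
If $\Gamma\vdash\alpha$, then $\Gamma\models\alpha$.
\end{theorem}

\begin{proof}
If $t,x$ satisfies $\Gamma$, then sending the root to $x$, and its base (if any) to a neighbourhood supplied by $\LL$, gives an interpretation. Apply Lemma \ref{pres}.
\end{proof}

Fix a finite set $F$ of sentences, closed under subsentences, and a number $d$. Call a context or sequent \emph{bounded} if its height is at most $d+2$ and each sentence at distance $i$ from the root, the goal included, belongs to $F$ and has depth at most $d-i$. Every sequent is bounded for suitable $F$ and $d$. By inspection, a rule with a bounded conclusion has bounded premisses.

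\begin{definition}
A bounded context $G$ is \emph{saturated} if it does not carry $\bot$ and:
\begin{itemize}
\item[--] a node carrying a conjunction carries both conjuncts, and one carrying a disjunction carries a disjunct;
\item[--] if $a:A\to B\in G$, then $a:B\in G$ or $G\Rightarrow a:A$ is not derivable;
\item[--] if $x$ carries $\varphi^{\all}$ (respectively $\varphi^{\some}$), then every (some) child of $x$ carries $\varphi$;
\item[--] if $N$ carries $\alpha^\ast$ (respectively $\alpha^\bullet$), then every (some) $y\eps N$ carries $\alpha$.
\end{itemize}
\end{definition}

\begin{lemma}\label{satur}
If $G\Rightarrow g$ is bounded and not derivable, then $G$ extends, by adding nodes and sentences, to a saturated $G'$ such that $G'\Rightarrow g$ is not derivable.
\end{lemma}

\begin{proof}
While a listed condition fails, consider the corresponding elimination and pass to an underivable premiss. For an implication this is the second premiss, since the failure says that the first is derivable. The sentence $\bot$ never appears, since it would give an axiom.

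Each step adds a sentence or some nodes. Nodes are added only to supply a missing witness for $\some$ or $\bullet$, and this happens at most once for each node and sentence. So each node acquires boundedly many children. As the height is bounded and $F$ is finite, the process stops.
\end{proof}

Take as stages the saturated contexts, with nodes from a fixed countable set, ordered by extension. At the stage $G$, the worlds are the world nodes, $\$_G(x)$ is the set of children of $x$, $N_G=\{y\mid y\eps N\}$, and $\mathcal V_G(p)=\{x\mid x:p\in G\}$. Extents are non-empty and increasing, and $N<M$ gives $N\sqsubseteq_G M$. The bases and the definition of $\varepsilon$ give the condition required by $\LL$. So this is an $\LL$-model.

\begin{lemma}\label{truth}
Let $G$ be saturated.
\begin{itemize}
\item[(a)] If $a:A\in G$, then $G,a\Vdash A$.
\item[(b)] If $G\Rightarrow a:A$ is bounded and not derivable, then $G,a\nVdash A$.
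\end{itemize}
\end{lemma}

\begin{proof}
We use simultaneous induction on $A$, for all $G$. Atoms and constants are immediate.

(a) The cases $\wedge,\vee,\some,\bullet$ follow from the saturation of $G$, and $\all,\ast$ from the saturation of all later stages. Let $A=B_1\to B_2$, and let $G'\ge G$ with $G',a\Vdash B_1$. By (b), $G'\Rightarrow a:B_1$ is derivable. Hence $a:B_2\in G'$, and so $G',a\Vdash B_2$.

(b) Every introduction of the goal has an underivable premiss. For $\wedge,\vee,\some,\bullet$ these premisses have context $G$, and the induction hypothesis applies directly. For $\to,\all,\ast$, apply Lemma \ref{satur} to an underivable premiss. By the induction hypothesis, the resulting stage $G'\ge G$ is a counterexample to the clause for $A$.
\end{proof}

\begin{theorem}[Completeness]\label{compl}
Every valid sequent is derivable. For every $\Gamma\cup\{\alpha\}\subseteq\Sn$, if $\Gamma\models\alpha$, then $\Gamma\vdash\alpha$. A sentence that is not valid fails in a model with finitely many worlds and neighbourhoods at each stage.
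\end{theorem}

\begin{proof}
Given an underivable sequent, choose $F,d$ for which it is bounded, and saturate its context to $G'$. By Lemma \ref{truth}, the inclusion map is an interpretation at $G'$ that refutes the goal. Each stage of this model is finite. This proves everything for finite $\Gamma$. The class of $\LL$-models and the satisfaction of each sentence are definable in classical first-order logic, with sorts for stages, worlds and neighbourhoods. So compactness gives the result for all $\Gamma$.
\end{proof}

\begin{theorem}[Normal derivations]\label{normal}
Add the cut rule, which concludes $G\Rightarrow g$ from $G\Rightarrow a:A$ and $G+a:A\Rightarrow g$. Every sequent derivable with cut is derivable without it. Moreover, if $\vdash\alpha\vee\beta$, then $\vdash\alpha$ or $\vdash\beta$.
\end{theorem}

\begin{proof}
Cut preserves validity, so Lemma \ref{pres} and Theorem \ref{compl} give the first claim. For the second, the context carries no sentence, so the last rule must be an introduction.
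\end{proof}

Proof search need not terminate, because the $\all$-introduction can add neighbourhoods forever. We decide derivability by finding finite certificates for its failure.

\begin{definition}
An \emph{embedding} of a sequent $S$ into a sequent $S'$ is an injection on nodes that preserves the root, parents, bases, the order $<$, the sentences carried and the goal. For a set $\mathcal B$ of bounded sequents, ${\uparrow}\mathcal B$ is the set of bounded sequents into which some member of $\mathcal B$ embeds. A set of bounded sequents is \emph{closed} if it contains the bounded axioms, and contains the bounded conclusion of a rule whenever it contains the premisses.
\end{definition}

\begin{lemma}\label{basis}
The set of valid bounded sequents is ${\uparrow}\mathcal B$ for some finite $\mathcal B$.
\end{lemma}

\begin{proof}
An interpretation of $S'$ composed with an embedding of $S$ is an interpretation of $S$. So validity passes from $S$ to $S'$, and it suffices to show that embedding is a well-quasi-order on bounded sequents.

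Order the children of neighbourhood nodes arbitrarily. Give each node a letter recording its sentences, whether it is a base, and the goal if it is there. The alphabet is finite. A tree of height at most $h+1$ is a letter followed by a finite sequence of trees of height at most $h$. By Higman's lemma \cite{Higman}, finite sequences over a well-quasi-order are well-quasi-ordered by termwise domination by a subsequence. Induction on $h$ finishes the proof.
\end{proof}

\begin{lemma}\label{check}
Given $F$, $d$ and a finite set $\mathcal B$ of bounded sequents, it is decidable whether ${\uparrow}\mathcal B$ is closed.
\end{lemma}

\begin{proof}
Regard sequents as finite trees with ordered children, labelled as in the previous proof. Being a bounded sequent, being an axiom and the relation $\varepsilon$ are first-order definable. That a given member of $\mathcal B$ embeds into the tree is an existential sentence.

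A premiss of a rule is determined by boundedly many nodes of the conclusion, since a gap is either the first one or is named by the child before it. The premiss differs from the conclusion by at most three new nodes, and by labels at the new nodes and at the determining nodes. Distinguish cases according to which nodes of a member of $\mathcal B$ are sent to new nodes. This expresses ``the premiss is in ${\uparrow}\mathcal B$'' by a first-order formula about the conclusion, with the determining nodes as parameters. ``For all gaps'' is one more quantifier.

Thus ${\uparrow}\mathcal B$ is closed exactly when a computable first-order sentence holds in all finite labelled ordered trees. This is decidable: code such trees as binary trees by first child and next sibling, and use the decidability of the monadic second-order theory of finite binary trees \cite{TW}.
\end{proof}

\begin{theorem}[Decidability]\label{dec}
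Validity and satisfiability of sentences over $\LL$-models are decidable.
\end{theorem}

\begin{proof}
Given $\alpha$, let $F$ be its set of subsentences, $d$ its depth, and $S$ the sequent expressing $\vdash\alpha$. Search in parallel for a derivation of $S$, and for a finite $\mathcal B$ such that ${\uparrow}\mathcal B$ is closed and omits $S$. The second search is effective by Lemma \ref{check}.

A closed set contains every derivable bounded sequent, so the searches cannot both succeed. If $S$ is not derivable, it is not valid, by Theorem \ref{compl}. Then the second search succeeds, by Lemmas \ref{pres} and \ref{basis}. Finally, $\alpha$ is satisfiable exactly when $\neg\alpha$ is not valid.
\end{proof}

\section{Fixed Neighbourhoods}

We now restore the requirement that the systems of neighbourhoods do not change. First we locate the models of \cite{iPUC} among ours. For this we assume that their neighbourhoods are closed under accessibility. Without that assumption they can refute the intuitionistic law $(\neg(p^\bullet)\to(\neg p)^\ast)^{\all}$: take a neighbourhood whose only world fails $p$ but has access to a $p$-world.

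\begin{lemma}
Suppose that in a model of \cite{iPUC} every neighbourhood is closed under accessibility. Then for each of its worlds, some stage and world of a rigid model satisfy exactly the same sentences.
\end{lemma}

\begin{proof}
Let $W$ be its set of worlds. Take the worlds $W\times\mathbb N$, and give $(w,i)$ the neighbourhoods $N\times\mathbb N$ for $N\in\$(w)$. A stage is a map $f:W\times\mathbb N\to W$ such that $f(w,i)$ is accessible from $w$, and equals $w$ for all but finitely many pairs. Order stages pointwise, and let $(w,i)$ satisfy at $f$ the atoms true at $f(w,i)$.

By induction, $(w,i)$ satisfies at $f$ the sentences true at $f(w,i)$, and $N\times\mathbb N$ satisfies those true at $N$. For implications at worlds, note that one value of $f$ can be advanced alone. For $\all,\some$, note that $\$(f(w,i))=\$(w)$. For $\ast,\bullet$, note that $f(N\times\mathbb N)=N$. Now take the stage $f(w,i)=w$.
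\end{proof}

In a general rigid model, a neighbourhood can come to satisfy $p^\bullet$ at a later stage. We use this to simulate machines.

\begin{definition}
A \emph{machine} has counters $1,\dots,2m$, where $m\geq 1$. The \emph{pattern} of $v\in\mathbb N^{2m}$ is $P(v)=\{r\le m\mid v_r=v_{m+r}\}$. Each $P\subseteq\{1,\dots,m\}$ is declared \emph{running}, \emph{accepting} or \emph{rejecting}, and is assigned a set $I(P)$ of counters, empty unless $P$ is running. The run starts with $v^0=0$, and $v^{i+1}$ adds $1$ to the counters of $v^i$ that lie in $I(P(v^i))$. The machine \emph{accepts} or \emph{rejects} if its run reaches a pattern of that kind.
\end{definition}

These machines simulate Minsky machines \cite{Minsky} started on empty registers. Store each register as a difference $v_r-v_{m+r}$. Use one more difference for each instruction, equal to $1$ when that instruction is current and to $0$ otherwise, and let the first step select the initial instruction. Hence the accepting machines and the rejecting machines form recursively inseparable, recursively enumerable sets. Increments and decrements are also recorded separately in \cite{HK}.

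A counter value $k$ will be represented by two consecutive terms $d_k,d_{k+1}$ of the sequence
\begin{equation}\label{RN}
d_{k+2}=d_{k+1}\vee(d_{k+1}\to d_k).
\end{equation}
This is the recurrence of the Rieger--Nishimura lattice \cite{Nish}. The use of sequences of intuitionistic formulas in undecidability proofs goes back to Shehtman \cite{Sheh}. The difficulty here is to carry such propositions unchanged from one neighbourhood to another, when the language has no operator for doing so.

Fix a machine. Let $c$ range over the integers modulo $3$, $j$ over the counters, $b$ over $\{0,1\}$, and $\iota$ over the pairs $(j,b)$. We use the following sentences of $\Sw$, called \emph{thresholds}, each with its own atom $p$:
\begin{itemize}
\item[--] $U$ and $X_{c,\iota}$, of the form $p^\ast$, which pass inward;
\item[--] $E,R,Q,H,H_c,M_c,K_c$ and $Y_{c,\iota}$, of the form $p^\bullet$, which pass outward.
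\end{itemize}
Put $C_c=H\to H_c$ and $\hX_{c,\iota}=X_{c,\iota}\vee E$. The $C_c$ will colour the neighbourhoods. A neighbourhood of colour $c$ will hold the current counters in the $\hX_{c,\iota}$ and the next ones in the $\hX_{c+1,\iota}$. Accordingly, for a set $I$ of counters, let $S_{c,I}$ be the conjunction of
\begin{align*}
&\hX_{c+1,j,b}\leftrightarrow\hX_{c,j,b} &&(j\notin I),\\
&\hX_{c+1,j,0}\leftrightarrow\hX_{c,j,1},\qquad
\hX_{c+1,j,1}\leftrightarrow\bigl(\hX_{c,j,1}\vee(\hX_{c,j,1}\to\hX_{c,j,0})\bigr) &&(j\in I).
\end{align*}

Consider this condition on a stage and a neighbourhood.
\begin{itemize}
\item[$(\dagger)$] Some $C_c$ holds. Whenever $C_c$ holds and $P$ is the set of $r\le m$ for which $\hX_{c,r,0}\leftrightarrow\hX_{c,m+r,0}$ holds, we have: no $\hX_{c,j,1}$ holds; $S_{c,I(P)}$ holds; $P$ is not rejecting; and $Q$ holds if $P$ is running.
\end{itemize}
It is a Boolean condition on which of finitely many sentences hold there. Write it as a conjunction of clauses ``if all $\varphi_i$ hold, then some $\psi_k$ holds'', and let $\Theta$ be the conjunction of the corresponding sentences $\bigwedge_i\varphi_i\to\bigvee_k\psi_k\vee R$. Then $(\dagger)$ is true wherever $\Theta$ holds and $R$ fails. Conversely, $\Theta$ holds at $t,N$ if $(\dagger)$ is true there and $R$ holds at $N$ at every other stage above $t$.

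Let $\Psi$ be the conjunction, over all $c$ and $\iota$, of:
\begin{align}
&\Bigl(C_0\wedge\textstyle\bigwedge_j\bigl((\hX_{0,j,0}\leftrightarrow E)\wedge(\hX_{0,j,1}\leftrightarrow\hX_{0,1,1})\bigr)\Bigr)^{\some},\tag{A1}\\
&\Theta^{\all},\tag{A2}\\
&E^{\some}\to E^{\all}\wedge\bigl(U\wedge M_c\wedge(C_c\to K_c)\bigr)^{\some}\wedge
 \bigl(U\wedge(C_c\vee C_{c+1}\vee X_{c+1,\iota}\to Y_{c,\iota})\bigr)^{\some},\tag{A3}\\
&(C_{c+2}\wedge M_c\to K_c)^{\all},\tag{A4}\\
&\bigl(C_c\wedge Q\wedge(E\to U\vee K_c)\to R\bigr)^{\all},\tag{A5}\\
&\bigl(C_c\wedge Q\wedge(E\to U\vee Y_{c,\iota})\to\hX_{c+1,\iota}\bigr)^{\all}.\tag{A6}
\end{align}
The sentence $\Phi=\Psi\to R^{\some}$ is flat and is computable from the machine.

For the next two lemmas, suppose that $\Phi$ fails in a fixed model. Choose $\rho,x$ satisfying $\Psi$ but not $R^{\some}$, and consider only stages above $\rho$. At all of them the neighbourhoods of $x$ form the same set, totally preordered by ${\sqsubseteq}={\sqsubseteq_\rho}$. We write $\sqsubset$ for the strict order, and $|\varphi|_N$ for the set of stages at which $N$ satisfies $\varphi$. We say that $N$ has \emph{colour} $c$ if $\rho\in|C_c|_N$. By (A2), every $N$ satisfies $(\dagger)$ at $\rho$, and so has a colour. By (A3), the set $|E|_N$ does not depend on $N$.

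\begin{lemma}\label{next}
If $N$ has colour $c$ and $\rho,N\Vdash Q$, then some $N'\sqsubset N$ has colour $c+1$ and satisfies $|\hX_{c+1,\iota}|_{N'}=|\hX_{c+1,\iota}|_N$ for all $\iota$.
\end{lemma}

\begin{proof}
Since $R$ fails at $\rho$, (A5) gives a stage $t$ at which $E$ holds while $U$ and $K_c$ fail at $N$. By (A3), some $N'$ satisfies $U\wedge M_c\wedge(C_c\to K_c)$ at $t$. The model is fixed, so $N'$ is already present at $\rho$. As $U$ passes inward and fails at $N$, we have $N'\sqsubset N$.

Let $N'\sqsubseteq O\sqsubseteq N$. Both $M_c$ and $K_c$ pass outward, so at $t$ the neighbourhood $O$ satisfies $M_c$ and fails $K_c$. By (A4), $C_{c+2}$ fails at $O$ at $t$, hence at $\rho$. Therefore
\begin{equation}\label{between}
\text{every $O$ with $N'\sqsubseteq O\sqsubseteq N$ has colour $c$ or $c+1$.}
\end{equation}
At $t$ the neighbourhood $N'$ fails $K_c$, and therefore $C_c$. So $N'$ does not have colour $c$, and it has colour $c+1$.

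Fix $\iota$. As $X_{c+1,\iota}$ passes inward, $|\hX_{c+1,\iota}|_N\subseteq|\hX_{c+1,\iota}|_{N'}$. For the converse, let $s\notin|\hX_{c+1,\iota}|_N$. By (A6), there is $s'\ge s$ at which $E$ holds while $U$ and $Y_{c,\iota}$ fail at $N$. Let $N''$ witness the last conjunct of (A3) at $s'$. As before, $N''\sqsubset N$. So $Y_{c,\iota}$ fails at $s',N''$, and hence so do $C_c$, $C_{c+1}$ and $X_{c+1,\iota}$.

Thus $N''$ has neither colour $c$ nor colour $c+1$, and (\ref{between}) forces $N''\sqsubseteq N'$. It follows that $X_{c+1,\iota}$ fails at $N'$ at $s'$, and so at $s$. Since $E$ also fails at $s$, we get $s\notin|\hX_{c+1,\iota}|_{N'}$.
\end{proof}

\begin{lemma}\label{run}
If $\Phi$ fails in a fixed model, the machine does not reject. If the model is also well-founded, the machine accepts.
\end{lemma}

\begin{proof}
Let $N_0$ witness (A1) at $\rho$. Put $d_0=|E|_{N_0}$ and $d_1=|\hX_{0,1,1}|_{N_0}$, and continue by (\ref{RN}) in the Heyting algebra of upward closed sets of stages. The sequence is increasing. Say that $N$ \emph{represents step} $i$ if it has colour $i$ modulo $3$ and
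\[
|\hX_{i,j,b}|_N=d_{v^i_j+b}\qquad\text{for all } j,b.
\]
By (A1), $N_0$ represents step $0$.

Suppose that $N$ represents step $i$. We claim that the set $P$ in $(\dagger)$, for this colour, is $P(v^i)$. An equivalence holds at $\rho$ exactly when its two sides define the same set, and equal counters give the same set. Suppose that two counters with values $k<l$ gave $d_k=d_l$. Then $d_{k+1}=d_k$, so $d_{k+2}$ would contain every stage. But $d_{k+2}\subseteq d_{l+1}$, and $(\dagger)$ says that $\rho\notin d_{l+1}$. This proves the claim.

By $(\dagger)$, the pattern $P(v^i)$ is not rejecting, and $S_{i,I(P)}$ gives $|\hX_{i+1,j,b}|_N=d_{v^{i+1}_j+b}$. If $P(v^i)$ is running, then $Q$ holds, and Lemma \ref{next} yields $N'\sqsubset N$ representing step $i+1$. So the run never rejects, and if it never accepts we obtain an infinite descending sequence of neighbourhoods.
\end{proof}

\begin{lemma}\label{counter}
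If the machine accepts, then $\Phi$ fails in a finite rigid $\mathbf{VC}$-model.
\end{lemma}

\begin{proof}
Let $v^n$ be the first vector with an accepting pattern. Then $v^i=v^n$ for $i\ge n$, and all counters are at most $n$. Put $v^{-1}=0$.

\emph{Worlds.} Take worlds $y_0,\dots,y_{n+1}$, and let $x=y_{n+1}$. The neighbourhoods of $x$ are $N^i=\{y_i,\dots,y_{n+1}\}$ for $0\le i\le n+1$. Every other world has its singleton as its only neighbourhood. We shall prescribe the stages and indices $i$ at which each threshold holds. The prescription will be persistent, and closed under raising $i$ for inward thresholds and under lowering $i$ for outward ones. It is then realized by making the atom of a threshold true at $y_i$ exactly when the threshold is to hold at $N^i$.

\emph{Stages.} There is a least stage $\rho$. Above it are the pairs $(k,\sigma)$, with $0\le k\le n+1$ and $\sigma\in\{\circ,0,\dots,n-1\}$, ordered by
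\[
(k,\sigma)\le(k',\sigma')\quad\text{iff}\quad(k'=k\text{ or }k'\le k-2)\ \text{ and }\ (\sigma=\circ\text{ or }\sigma=\sigma').
\]
Pairs with $\sigma\ne\circ$ are \emph{side stages}. Above all of these are pairwise incomparable \emph{leaves} $\ell_0,\dots,\ell_{n+1}$.

\emph{Thresholds.} At $N^i$ exactly the following hold. Congruences are modulo $3$.
\begin{itemize}
\item[--] At $\rho$: $Q$, if $i<n$.
\item[--] At every $(k,\sigma)$: $R$; $Q$, if $i<n$; and $X_{c,j,b}$, if $k<v^l_j+b$, where $l$ is the one of $i-1,i,i+1$ congruent to $c$.
\item[--] At a side stage $(k,\sigma)$, in addition: $E$; and $U$, if $i>\sigma$. For $c\equiv\sigma$: $M_c$, if $i\le\sigma+1$; $K_c$, if $i<\sigma$; and $Y_{c,j,b}$, if $k<v^{\sigma+1}_j+b$. For $c\not\equiv\sigma$: $M_c$, $K_c$ and all $Y_{c,\iota}$.
\item[--] At $\ell_h$: $H$, if $i\le h$; $H_c$, if $i<h$ or $i=h\equiv c$; and all the other thresholds.
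\end{itemize}
The required persistence and closure are immediate; for the $X_{c,\iota}$, note that $l$ does not decrease with $i$. The only stage at which $N^i$ can satisfy $H$ and fail $H_c$ is $\ell_i$. So at every stage other than a leaf, $N^i$ satisfies $C_c$ exactly when $i\equiv c$. Clearly $R^{\some}$ fails at $\rho,x$. We check $\Psi$ there.

(A1) and (A2). Let $D_k$ consist of the leaves, the side stages and the $(k',\circ)$ with $k'<k$. Then $|E|_{N^i}=D_0$ and $|\hX_{c,j,b}|_{N^i}=D_{v^l_j+b}$, with $l$ as above. Thus $N^0$ witnesses (A1). The sets $D_0,\dots,D_{n+1}$ are distinct and omit $\rho$. For $k\le n-1$, the set $D_{k+1}\to D_k$ consists of the stages not below $(k,\circ)$, which is $D_k\cup\{(k+1,\circ)\}$. So the $D_k$ obey (\ref{RN}). Consequently $(\dagger)$ is true at $\rho,N^i$, with $P=P(v^i)$. Since $R$ holds at all other stages, (A2) follows.

(A3). At a leaf the consequent holds. Otherwise $E^{\some}$ holds only at a side stage $(k,\sigma)$, where $E^{\all}$ holds too. If $c\not\equiv\sigma$, then $N^{\sigma+1}$ witnesses both existential conjuncts. Let $c\equiv\sigma$. Then $N^{\sigma+1}$ witnesses the first, because it satisfies $C_c$ only at leaves. The neighbourhood $N^{\sigma+2}$ witnesses the second. Indeed, it satisfies $C_c\vee C_{c+1}$ only at leaves, and above $(k,\sigma)$ it satisfies $X_{c+1,\iota}$ and $Y_{c,\iota}$ at the same stages.

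(A4). The only stages at which $M_c$ can hold without $K_c$ are side stages with $\sigma\equiv c$. There $C_{c+2}\wedge M_c$ at $N^i$ means $i\equiv\sigma+2$ and $i\le\sigma+1$. So $i<\sigma$, and $K_c$ holds.

(A5). Only $\rho$ needs checking. If $N^i$ satisfies $C_c\wedge Q$ there, then $i\equiv c$ and $i<n$, and the stage $(0,i)$ refutes $E\to U\vee K_c$ at $N^i$.

(A6). Suppose that at some stage $N^i$ satisfies $C_c\wedge Q$ and fails $\hX_{c+1,j,b}$. Then $i\equiv c$ and $i<n$, and the stage is $\rho$ or is $(k,\circ)$ with $k\ge v^{i+1}_j+b$. In the first case put $k=n+1$. In both cases the later stage $(k,i)$ refutes $E\to U\vee Y_{c,j,b}$ at $N^i$.
\end{proof}

\begin{theorem}\label{undec}
Let $\mathcal K$ be any class of fixed models that contains all finite rigid $\mathbf{VC}$-models. The set of flat sentences valid in $\mathcal K$ is undecidable. If every model in $\mathcal K$ is well-founded, this set is not recursively enumerable.
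\end{theorem}

\begin{proof}
By Lemmas \ref{run} and \ref{counter}, $\Phi$ is valid in $\mathcal K$ when the machine rejects, and is not valid when it accepts. A decision procedure would separate these two sets of machines. In the well-founded case, $\Phi$ is valid exactly when the machine does not accept. The accepting machines form a recursively enumerable set that is not recursive, so its complement is not recursively enumerable.
\end{proof}

The theorem covers the fixed and the rigid $\LL$-models for each of our four choices of $\LL$. By contrast, Theorem \ref{compl} shows that well-foundedness does not change the valid sentences when neighbourhoods may grow.

\begin{theorem}\label{sat}
Let $\mathcal K$ be any class of fixed models that contains all rigid $\mathbf{VC}$-models. Satisfiability in $\mathcal K$ is undecidable for sentences of depth $4$.
\end{theorem}

\begin{proof}
Consider $\neg((\Phi^{\ast})^{\all})$. If the machine rejects, $\Phi$ is valid in $\mathcal K$, so this sentence is not satisfiable.

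If it accepts, take disjoint copies, indexed by $e\in\mathbb N$, of the model of Lemma \ref{counter}. Let $x_e$ be the copy of $x$. Add a world $z$ with the neighbourhoods $\{z\}$ and $\{z,x_0,x_1,\dots\}$. Stages are sequences $(t_e)$ of old stages, all but finitely many equal to $\rho$, ordered pointwise. Atoms are false at $z$ and are evaluated in copy $e$ according to $t_e$. This is a rigid $\mathbf{VC}$-model. Each coordinate can be advanced alone, so by induction all sentences are evaluated in copy $e$ according to $t_e$. At every stage some $t_e$ is $\rho$, and then $x_e$ fails $\Phi$. So $z$ satisfies $\neg((\Phi^{\ast})^{\all})$. Recursive inseparability concludes the proof.
\end{proof}

\section{Constructive Counterfactuals}

Lewis' comparative possibility $\alpha\preccurlyeq\beta$ is the sentence $(\beta^\bullet\to\alpha^\bullet)^{\all}$. To recover his logic $\mathbf V$, the authors of \cite{iPUC} add rules that derive the axiom CONNEX, $(\alpha\preccurlyeq\beta)\vee(\beta\preccurlyeq\alpha)$. Once knowledge can grow inside a neighbourhood, that axiom contains the excluded middle.

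\begin{lemma}
CONNEX fails in a rigid $\mathbf{VC}$-model with two worlds and two stages.
\end{lemma}

\begin{proof}
Give $x$ the neighbourhoods $\{x\}$ and $\{x,y\}$, and give $y$ the neighbourhood $\{y\}$. Let $q$ always hold exactly at $y$, and let $p$ never hold at $y$. At $x$, the sentence $p\preccurlyeq q$ is then equivalent to $p$, and $q\preccurlyeq p$ is equivalent to $\neg p$. Make $p$ true at $x$ at the second stage only.
\end{proof}

No added rule is needed to represent Lewis' reasoning. Define the negative translation $A\mapsto\overline A$ by prefixing $\neg\neg$ to every atom, every disjunction, and every subsentence whose outermost label is $\some$ or $\bullet$. Call a model \emph{classical} if it has one stage. Classical models are Lewis' nested systems of spheres, without his closure conditions.

\begin{theorem}
Let $\LL$ be $\mathbf V$, $\mathbf{VT}$, $\mathbf{VW}$ or $\mathbf{VC}$. A sentence $\alpha\in\Sn$ holds in all classical $\LL$-models if and only if $\vdash\overline\alpha$ in gPUC for $\LL$.
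\end{theorem}

\begin{proof}
In a classical model $\alpha$ and $\overline\alpha$ are equivalent, so soundness gives one direction.

For the other, read sentences as first-order formulas, using a predicate for worlds and the relations $N\in\$(x)$ and $y\in N$. Let $T$ consist of the equality axioms and the axioms saying that neighbourhoods are non-empty, consist of worlds, are nested, and satisfy the condition of $\LL$. If $\alpha$ holds in all classical $\LL$-models, then $T$ classically proves that every world satisfies $\alpha$.

The G\"odel--Gentzen theorem \cite{vD} says that the negative translation turns a classical first-order derivation into an intuitionistic one from the translated assumptions. The axioms of $T$ can be written so that every antecedent is a conjunction of atoms. By induction, such a formula intuitionistically implies its own translation. Moreover, the first-order translation of $\alpha$ is intuitionistically equivalent to $\overline\alpha$. This is because a double negation on the guard of a quantifier may be dropped under $\neg\neg\exists$, and also before a conclusion $B$ that is equivalent to $\neg\neg B$.

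Hence $T$ intuitionistically proves that every world satisfies $\overline\alpha$. Each $\LL$-model is a first-order Kripke model of $T$, with the same satisfaction relation. So $\overline\alpha$ is valid, and Theorem \ref{compl} applies.
\end{proof}

\section*{Conclusions}

When knowledge about the alternative worlds can grow, keeping the neighbourhoods fixed makes PUC-Logic undecidable, and adding the limit assumption leaves it with no effective axiomatization. Allowing new neighbourhoods gives a decidable logic with normal derivations and the disjunction property, into which Lewis' classical logic translates faithfully.

Two questions remain open here. One is the complexity of gPUC. The other is whether the undecidability over fixed models survives when comparative possibility is the only operator, since our encoding uses implications nested inside a neighbourhood.

\begin{thebibliography}{99}\small
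\bibitem{CL} I. Ciardelli, X. Liu, Intuitionistic conditional logics, J. Philos. Logic 49 (2020) 807--832.
\bibitem{vD} D. van Dalen, Logic and Structure, 4th ed., Springer, 2004.
\bibitem{DG} T. Dalmonte, M. Girlando, A proof-theoretic view of basic intuitionistic conditional logic, TABLEAUX 2025, 354--373; arXiv:2507.02767.
\bibitem{PUC} R. Q. A. Fernandes, E. H. Haeusler, L. C. Pereira, PUC-Logic, arXiv:1402.1535.
\bibitem{iPUC} R. Q. A. Fernandes, E. H. Haeusler, L. C. Pereira, Intuitionistic PUC-Logic for constructive counterfactuals, arXiv:1405.5279.
\bibitem{GKWZ05} D. Gabelaia, A. Kurucz, F. Wolter, M. Zakharyaschev, Products of `transitive' modal logics, J. Symbolic Logic 70 (2005) 993--1021.
\bibitem{GKWZ06} D. Gabelaia, A. Kurucz, F. Wolter, M. Zakharyaschev, Non-primitive recursive decidability of products of modal logics with expanding domains, Ann. Pure Appl. Logic 142 (2006) 245--268.
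\bibitem{HK} C. Hampson, A. Kurucz, Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting, arXiv:1407.1386.
\bibitem{Higman} G. Higman, Ordering by divisibility in abstract algebras, Proc. London Math. Soc. (3) 2 (1952) 326--336.
\bibitem{Lewis} D. Lewis, Counterfactuals, Blackwell, 1973.
\bibitem{Minsky} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
\bibitem{Nish} I. Nishimura, On formulas of one variable in intuitionistic propositional calculus, J. Symbolic Logic 25 (1960) 327--331.
\bibitem{Olk} G. Olkhovikov, An intuitionistically complete system of basic intuitionistic conditional logic, arXiv:2306.10402.
\bibitem{Piazza} M. Piazza, A Kruskal decision procedure for intuitionistic modal logic IK4, arXiv:2608.10283.
\bibitem{vP} J. von Plato, Natural deduction with general elimination rules, Arch. Math. Logic 40 (2001) 541--567.
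\bibitem{Sheh} V. B. Shehtman, An undecidable superintuitionistic propositional calculus, Dokl. Akad. Nauk SSSR 240 (1978).
\bibitem{Simpson} A. Simpson, The Proof Theory and Semantics of Intuitionistic Modal Logic, PhD thesis, University of Edinburgh, 1994.
\bibitem{Str} L. Stra{\ss}burger, Cut elimination in nested sequents for intuitionistic modal logics, FoSSaCS 2013.
\bibitem{TW} J. W. Thatcher, J. B. Wright, Generalized finite automata theory with an application to a decision problem of second-order logic, Math. Systems Theory 2 (1968) 57--81.
\bibitem{Weiss} Y. Weiss, Basic intuitionistic conditional logic, J. Philos. Logic 48 (2019) 447--469.
\end{thebibliography}

\end{document}
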